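\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Dr}{\mathcal{D}}
\newcommand{\MM}{\mathfrak{R}}
\newcommand{\capa}{\mathsf{Cap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dsum}{\operatorname{dist}_1}
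\newcommand{\dhaus}{\operatorname{dist}_{\rm Haus}}

\title{The Minimax Regret of Regulating Koopman Eigenvalues\\ under Bounded Drift and Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Koopman spectrum regulator chooses a policy according to the spectrum of the closed-loop Koopman operator. The known regret guarantee for this problem requires a given finite-dimensional invariant subspace. We determine how hard the problem is for the full, infinite-dimensional operator. We consider linearly parametrized nonlinear systems in $\R^d$ with bounded drift and additive Gaussian noise, and costs that are Lipschitz in the eigenvalues. The worst-case minimax regret over $T$ episodes is
\[
T\exp\Big(-(c_d+o(1))(\log T)^{\frac1{d+1}}(\log\log T)^{\frac d{d+1}}\Big),
\]
with an explicit constant $c_d$; for example, $c_1=\sqrt3/4$. The spectrum can therefore be regulated without an invariant subspace, but at no uniform polynomial rate. We also find the price of a small fixed accuracy. For $d\ge2$ and costs that are Lipschitz in the Hausdorff distance, the worst-case number of episodes is $\exp\exp(\capa+O(\sqrt{\capa}))$ as $\capa\to\infty$, where $\capa$ is the Shannon capacity of the Gaussian channel from the drift to the next state.
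\end{abstract}

\section{Introduction}
Many goals in control are statements about eigenvalues: a system should forget its initial state quickly, oscillate at a chosen frequency, or have few active modes. For a nonlinear system, the relevant eigenvalues are those of the Koopman operator \citep{koopman,mezic}. \citet{ksnr} turned this observation into a control framework, the Koopman Spectrum Nonlinear Regulator (KSNR), in which a cost on the closed-loop operator is added to the usual cumulative cost. A learner who does not know the dynamics never observes this cost, so it is not obvious that the problem can be learned.

Their answer is a regret bound of order $T^{1-1/(2m)}$ for the spectral radius, where $m$ is the size of the largest Jordan block. It assumes that finitely many known observables evolve exactly linearly, up to Gaussian noise, under every policy. It also assumes exciting initial states and uniformly conditioned Jordan bases. The cost is then a function of one finite block of the operator. They list the invariant subspace among the main limitations of their work. This leaves the basic question open: \emph{can the spectrum of the Koopman operator itself be regulated from data, and at what price?}

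\paragraph{Our contributions.}
We answer this question for linearly parametrized systems with additive Gaussian noise and for Lipschitz costs on the eigenvalues. First, for bounded drifts we find the worst-case minimax regret, including the leading constant in the exponent (Theorem~\ref{thm:rate}). The upper bound needs no invariant subspace, excitation, or conditioning. The lower bound needs only two policies, two candidate models, and the spectral radius as the cost. Up to the constant, it persists for smooth contractions. The exponent $1/(d+1)$ remains correct for drifts that grow linearly with slope less than one.

Second, for bounded drifts, $d\ge2$, and Hausdorff-Lipschitz costs, we identify how the number of episodes needed for a fixed accuracy depends on the dimension and the noise level (Theorem~\ref{thm:cap}). Its iterated logarithm is asymptotic to a Shannon capacity. At a fixed signal-to-noise ratio, the number is doubly exponential in $d$.

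\medskip\noindent
\fbox{\parbox{0.97\textwidth}{\textbf{Key Takeaways.}
In the model above, noise can replace an invariant subspace: it makes the full Koopman spectrum learnable. The price is much higher than for cumulative costs. The algorithm that has $\tilde O(\sqrt T)$ regret for cumulative costs has worst-case regret $T^{1-o(1)}$ for spectrum costs, and so does every other algorithm. The difficulty is present even when the only unknown is one sign.}}

\paragraph{Notation.}
We write $\N=\{0,1,\dots\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the degree of a multi-index. The vector $\xi$ is standard Gaussian in $\R^d$, with density $\varphi$. For a compact operator $A$, we write $\sigma(A)$, $\rho(A)$, $\lambda_j(A)$ and $s_j(A)$ for its spectrum, spectral radius, eigenvalues (with algebraic multiplicity) and singular values. Logarithms are natural. Positive constants $c,C$ may change from line to line.

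\section{Related work}
Our problem is that of \citet{ksnr}. Our system model and optimistic algorithm follow \citet{kakade}, who obtain $\tilde O(\sqrt T)$ regret for cumulative costs. Later regret bounds that use Koopman models, such as \citet{zhou} and \citet{pai}, also concern cumulative costs. For linear systems, \citet{tsiamis} prove lower bounds for learning to control that are exponential in the dimension.

On estimation, \citet{kostic} give rates for the eigenvalues of self-adjoint Koopman operators, and \citet{colbrook} prove impossibility results for deterministic systems. Our operators are compact but need not be normal. For finite non-reversible chains, \citet{wolfer} note, following \citet{hsu}, that eigenvalue perturbation bounds depend exponentially on the number of states. They estimate the pseudo-spectral gap instead. The source of this difficulty is the classical sensitivity of long Jordan chains \citep{trefethen}.

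The closest analytic results are those of \citet{bandtlow} and \citet{bg}. For operators with $s_j=O(e^{-cj^{1/d}})$, they show that a perturbation of norm $\varepsilon$ moves the spectrum by at most $\exp(-c'|\log\varepsilon|^{1/(d+1)})$. The exponent $1/(d+1)$ in our upper bound comes from this mechanism. Lemma~\ref{lem:var} uses the determinant method of the second paper and adds an eigenvalue count to obtain the exact constant. For the lower bounds we must also realize extremal operators as Koopman operators of deterministic drifts. We use two classical ways of removing randomization: fast oscillation, as in the theory of Young measures, and the purification of \citet{dww}.

Theorem~\ref{thm:cap} uses the maximal code of \citet{feinstein} and the truncation of information densities familiar from channel resolvability \citep{hanverdu}. A double exponential of the capacity also appears in the different problem of identification via channels \citep{ahlswede}.

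Section~\ref{sec:model} defines the operator and the costs, and Section~\ref{sec:learn} states the results. The proofs are in the appendices.

\section{Regulating the full Koopman operator}\label{sec:model}
\subsection{Dynamical system model}
A closed loop is a system
\begin{equation}\label{eq:sys}
x_{h+1}=F(x_h)+\xi_h,\qquad \xi_h\sim\mathcal N(0,I_d)\ \text{independent}.
\end{equation}
Unit variance is a choice of units. For $0\le a<1$ and $R>0$, let $\Dr(a,R)$ be the set of Borel drifts with $|F(x)|\le R+a|x|$ for all $x$. The case $a=0$ is that of bounded drift.

\begin{definition}[Reduced Koopman operator]
Let $\G g(v)=\E g(v+\xi)$. The Koopman operator of \eqref{eq:sys} is $g\mapsto(\G g)\circ F$. The reduced Koopman operator is
\[
\K_Fg=(\G g)\circ F-\G g(0).
\]
\end{definition}
The two operators agree modulo constants, and $\K_F1=0$. The reduction therefore removes one copy of the trivial eigenvalue $1$ and keeps all other nonzero eigenvalues. For $0\le b<1$, let $\gamma_b=\mathcal N(0,(1-b^2)^{-1}I_d)$.

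\begin{prop}\label{prop:def}
Let $F\in\Dr(a,R)$ and $a<b<1$. Then $\K_F$ is trace class on $L^2(\gamma_b)$, and its nonzero eigenvalues and their multiplicities do not depend on $b$. If $a=0$, they are the same on $L^2(\gamma_0)$ and on the bounded Borel functions, and they have modulus at most $1$.
\end{prop}

\subsection{Spectrum costs}
Let $\dhaus(A,\hat A)$ be the Hausdorff distance between $\sigma(A)\cup\{0\}$ and $\sigma(\hat A)\cup\{0\}$. Let $\dsum(A,\hat A)$ be the infimum of $\sum_j|\lambda_j(A)-\lambda_j(\hat A)|$ over all orderings of the two eigenvalue lists, each padded with infinitely many zeros. We have $\dhaus\le\dsum$.

\begin{example}[Examples of costs $\Lambda$]\label{ex:costs}
The following costs are $1$-Lipschitz for $\dsum$. The first two are also $1$-Lipschitz for $\dhaus$.
\begin{enumerate}
\item $\Lambda[A]=\rho(A)$ is the asymptotic mixing rate.
\item $\Lambda[A]=\dhaus(A,A^\star)$ assigns the poles of a target $A^\star$.
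\item $\Lambda[A]=\sum_j|\lambda_j(A)|$ is the cost that \citet{ksnr} use to obtain smooth motions.
\end{enumerate}
\end{example}

\section{Online learning and its complexity}\label{sec:learn}
Let $\Pi$ be a set of policies and $\mathcal W$ a set of models. The pair $(w,\Theta)\in\mathcal W\times\Pi$ produces a closed-loop drift $F_{w,\Theta}$. The true model $w^\star$ is unknown. In episode $t$, an adversary announces a state $x^t_0$ and a cost $c^t:\R^d\to[0,\infty)$. The learner picks $\Theta^t$ and observes $x^t_0,\dots,x^t_H$. Let $J^t(w,\Theta)$ be the expectation of $\sum_{h<H}c^t(x^t_h)$ under $F_{w,\Theta}$, and put
\[
\mathcal L^t(w,\Theta)=\Lambda[\K_{F_{w,\Theta}}]+J^t(w,\Theta).
\]

\paragraph{Algorithm evaluation.}
The following regret has the same expectation as that of \citet{ksnr}, with one trajectory per episode:
\[
\textsc{Regret}_T=\sum_{t=0}^{T-1}\Big(\mathcal L^t(w^\star,\Theta^t)-\inf_{\Theta\in\Pi}\mathcal L^t(w^\star,\Theta)\Big).
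\]

\subsection{Models and algorithm}
Fix $p\ge1$, $B\ge1$, $H\ge2$ and $V_{\max}\ge0$.

\begin{asm}\label{asm:model}
The set $\mathcal W$ lies in the unit ball of $\R^p$, and $F_{w,\Theta}=F^0_\Theta+\Phi_\Theta w$ for known maps $F^0_\Theta:\R^d\to\R^d$ and $\Phi_\Theta:\R^d\to\R^{d\times p}$. For all $w$, $\Theta$ and $x$, we have $F_{w,\Theta}\in\Dr(a,R)$ and $\|\Phi_\Theta(x)\|\le B(R+a|x|)$.
\end{asm}
\begin{remark}[On Assumption \ref{asm:model}]
Subject to these bounds, the assumption covers the model $x_{h+1}=W\phi(x_h,u_h)+\xi_h$ of \citet{kakade} with finitely many features and any class of stationary feedback laws. The features describe only the drift. They need not span an invariant subspace.
\end{remark}

\begin{asm}\label{asm:cost}
The cost $\Lambda$ is known and $1$-Lipschitz for $\dsum$.
\end{asm}

\begin{asm}\label{asm:adv}
In every episode, $|x_0^t|\le R$, and $\E(\sum_{h<H}c^t(x^t_h))^2\le V_{\max}$ under $F_{w^\star,\Theta}$ for every $\Theta$.
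\end{asm}

Write $\Phi^t_h=\Phi_{\Theta^t}(x^t_h)$, and define
\begin{gather*}
\Sigma^t=I+\sum_{\tau<t}\sum_{h<H}(\Phi^\tau_h)^\top\Phi^\tau_h,\qquad
\bar w^t=(\Sigma^t)^{-1}\sum_{\tau<t}\sum_{h<H}(\Phi^\tau_h)^\top\big(x^\tau_{h+1}-F^0_{\Theta^\tau}(x^\tau_h)\big),\\
\textsc{Ball}^t=\big\{w\in\mathcal W:\ |(\Sigma^t)^{1/2}(w-\bar w^t)|\le\beta_t\big\},\qquad
\beta_t=1+\sqrt{\log\det\Sigma^t+2\log T}.
\end{gather*}
If this set is empty, replace it by $\mathcal W$. Algorithm~\ref{alg} is the optimistic rule of \citet{kakade} and \citet{ksnr}, applied to the full operator of each candidate model. As in those works, an oracle is assumed to return a minimizer, which we take to be measurable.

\begin{algorithm}[t]
\caption{Optimism over drifts}\label{alg}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State Receive $x_0^t$ and $c^t$.
\State Choose $(\hat w^t,\Theta^t)$ minimizing $\mathcal L^t$ over $\textsc{Ball}^t\times\Pi$.
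\State Run $\Theta^t$ for $H$ steps and compute $\textsc{Ball}^{t+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Minimax regret bounds}
A \emph{problem} is a tuple $(\Pi,\mathcal W,F^0,\Phi,\Lambda)$ that satisfies Assumptions \ref{asm:model} and \ref{asm:cost} and admits the oracle. Define
\[
\MM_T=\sup_{\text{problems}}\ \inf_{\text{algorithms}}\ \sup_{w^\star,\ \text{adversaries}}\E[\textsc{Regret}_T],
\]
where the adversaries obey Assumption~\ref{asm:adv}. The algorithm may depend on the problem and on $T$. Put
\[
\Psi_d(T)=(\log T)^{\frac1{d+1}}(\log\log T)^{\frac d{d+1}},\qquad
\zeta=1-\frac{d^d}{(d+1)^{d+1}},\qquad
c_d=\frac12\big((d+1)!\big)^{\frac1{d+1}}\Big(\frac{\zeta}{d+1}\Big)^{\frac d{d+1}}.
\]

\begin{theorem}[The rate]\label{thm:rate}
Fix $d\ge1$ and $a,R,p,B,H,V_{\max}$, and let $T\to\infty$.
\begin{enumerate}
\item[(i)] If $a=0$, then
\[
\MM_T=T\exp\big(-(c_d+o(1))\Psi_d(T)\big).
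\]
Algorithm~\ref{alg} attains the upper bound uniformly over problems. The lower bound is attained by problems, depending on $T$, with $|\Pi|=|\mathcal W|=2$, $\Lambda=\rho$, $c^t=0$ and real-analytic drifts.
\item[(ii)] Fix $s\in\N$ and $\eta>0$. Problems of this kind, whose drifts have all partial derivatives of order at most $s$ bounded by $\eta$, still force regret at least $T\exp(-C\Psi_d(T))$ for some $C$ and all large $T$.
\item[(iii)] If $0<a<1$, Algorithm~\ref{alg} has expected regret at most $T\exp(-c(\log T)^{1/(d+1)})$ for some $c>0$ and all large $T$, uniformly over problems. Consequently $\MM_T=T\exp(-(\log T)^{1/(d+1)+o(1)})$.
\end{enumerate}
\end{theorem}

\begin{remark}[On the constant]
The hard systems have a large Jordan block at a small positive eigenvalue, up to a negligible error. Moving the block away from zero makes it more sensitive, and this accounts for the factor $\zeta$.
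\end{remark}

The hard eigenvalues in Theorem~\ref{thm:rate} shrink as $T$ grows. We next fix the accuracy and let the system vary. Define $\MM^{\rm Haus}_T$ like $\MM_T$, but over costs that are $1$-Lipschitz for $\dhaus$, and let
\[
T^\star(r)=\min\{T\ge1:\MM_T^{\rm Haus}\le rT\},\qquad P=\frac{R^2}{d},\qquad\capa=\frac d2\log(1+P).
\]
Thus $\capa$ is the capacity, in nats, of $d$ uses of the Gaussian channel with signal-to-noise ratio $P$.

\begin{theorem}[Fixed accuracy]\label{thm:cap}
Let $a=0$ and $0<r<1/16$. There is $C=C(r,p,B,H,V_{\max})$ such that, for all $d\ge2$ and $R>0$ with $\capa\ge C$,
\[
\big|\log\log T^\star(r)-\capa\big|\le C\sqrt{\min\{d,\capa\}}.
\]
Moreover, $\MM_T^{\rm Haus}\ge T/16$ for all $T$ below this window, and Algorithm~\ref{alg} has expected regret at most $rT$ for all $T$ above it.
\end{theorem}

In particular, $\log T^\star(r)$ is of order $R^d$ when $d\ge2$ is fixed and $R\to\infty$. The lower bound uses a pole assignment cost. When $P\to\infty$, the mixing rate alone gives the same leading term, by the next result.

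\begin{prop}\label{prop:rho}
Let $N$ be an integer with $2\le N\le\big(P/(8\log(1+P)+33)\big)^{d/2}$. There is a problem with $a=0$, $|\Pi|=|\mathcal W|=2$ and $\Lambda=\rho$ on which every algorithm has worst-case expected regret at least $T/5$ for all $T\le e^{(N-1)/20}/(8HR^2)$.
\end{prop}

\subsection{Relations to cumulative costs and to finite-dimensional KSNR}
When $\Lambda=0$, Lemma~\ref{lem:red} gives regret $\tilde O(p\sqrt{V_{\max}T})$ for the same systems and the same algorithm. The separation above is therefore caused by the spectrum cost alone.

Our lower bounds are consistent with the bound $T^{1-1/(2m)}$ of \citet{ksnr}, where the invariant subspace caps $m$. The full operator has no such cap. Gaussian smoothing only forces longer Jordan chains to have weaker links, and $\Psi_d$ results from optimizing the length of the chain.

\section{Discussion and conclusion}
For linearly parametrized bounded drifts with Gaussian noise, Lipschitz costs on the full Koopman spectrum can be learned, and optimism attains the optimal leading exponent. Finite-dimensional structure is unnecessary for sublinear regret. A uniform polynomial rate does require further restrictions, and bounds on finitely many derivatives of the drift do not suffice. Reversibility and resolvent bounds are natural restrictions to study next.

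\section{Limitations}
First, the lower bounds are worst-case statements, and the hard problem in Theorem~\ref{thm:rate} depends on $T$. A particular plant or cost may be much easier. The hard drifts in Theorem~\ref{thm:cap} and Proposition~\ref{prop:rho} are discontinuous. Second, for $a>0$ our bounds on $\log(T/\MM_T)$ differ by a factor of order $(\log\log T)^{d/(d+1)}$. Third, we treat costs on eigenvalues and noise that is additive in the state. The model of \citet{ksnr} allows other costs on the operator and adds the noise in feature space, so neither model contains the other. Lastly, we make no claim of computational efficiency.

\appendix
\section{Hermite estimates and proof of Proposition \ref{prop:def}}
Let $h_\beta$, $\beta\in\N^d$, be the orthonormal Hermite polynomials of $\gamma_0$. We use the identities $\partial_ih_\beta=\sqrt{\beta_i}\,h_{\beta-\mathbf e_i}$ and $\G h_\beta(v)=v^\beta/\sqrt{\beta!}$, and the inequality $|h_\beta(y)|\le e^{|y|^2/4}$ \citep{indritz}. For $0<b<1$, put $s=(1-b^2)^{-1/2}$. The functions $e_\beta(x)=h_\beta(x/s)$ form an orthonormal basis of $L^2(\gamma_b)$. Mehler's identity $\E h_\beta(by+\sqrt{1-b^2}\,\xi)=b^{|\beta|}h_\beta(y)$ gives
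\begin{equation}\label{eq:mehler}
\K_Fe_\beta=b^{|\beta|}\big(h_\beta(F/(bs))-h_\beta(0)\big).
\end{equation}
We measure the distance between drifts by
\[
\err_v(F,\hat F)^2=\E\min\{1,|F(v+\xi)-\hat F(v+\xi)|^2\}.
\]

\begin{lemma}\label{lem:herm}
Let $F,\hat F\in\Dr(a,R)$ satisfy $|F(x)|^2,|\hat F(x)|^2\le b^2(\eta|x|^2+Q)$, where $0<b,\eta<1$ and $Q\ge0$. Put $M=2e^{Q/4}(1-\eta)^{-d/4}$. Then, on $L^2(\gamma_b)$,
\[
\|\K_Fe_\beta\|\le Mb^{|\beta|}.
\]
If $0<\nu<\nu_0\le(1-\eta)(1-b^2)$ and $|v|\le2R$, then $\|\K_F-\K_{\hat F}\|\le C(d,R,\nu,\nu_0)\,M\err_v(F,\hat F)^\nu$.
\end{lemma}
\begin{proof}
Let $E(x)=\exp((\eta|x|^2+Q)/(4s^2))$. Then $|\K_Fe_\beta|\le2b^{|\beta|}E$ by \eqref{eq:mehler}, and $\|E\|\le M/2$. This proves the first bound. Each functional $g\mapsto\G g(v)$ is continuous on $L^2(\gamma_b)$, so $\K_F$ agrees with the bounded extension of its restriction to polynomials.

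Let $\Delta=F-\hat F$. Since $|\nabla h_\beta(y)|\le\sqrt{|\beta|}e^{|y|^2/4}$, we have $|(\K_F-\K_{\hat F})e_\beta|\le\sqrt{|\beta|}\,b^{|\beta|-1}|\Delta|E$. Also, $\sum_\beta|\beta|b^{2|\beta|-2}=d(1-b^2)^{-d-1}\le d\nu_0^{-d-1}$. Summing squares gives
\[
\|\K_F-\K_{\hat F}\|^2\le CM^2\int|\Delta(x)|^2e^{-\nu_0|x|^2/2}dx.
\]
With $u=\min\{1,|\Delta|^2\}$, we have $|\Delta|^2\le C(1+|x|^2)u^\nu$. By H\"older's inequality, the integral is at most
\[
C\Big(\int u(x)\varphi(x-v)dx\Big)^\nu\,\big\|(1+|x|^2)e^{-\nu_0|x|^2/2}\varphi(x-v)^{-\nu}\big\|_{L^{1/(1-\nu)}(dx)}.
\]
The last norm is bounded uniformly in $|v|\le2R$, because $\nu<\nu_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:def}]
The lemma applies with any $\eta\in(a^2/b^2,1)$ and a constant $Q$ that is uniform over $\Dr(a,R)$. The trace norm of $\K_F$ is thus at most $\sum_\beta\|\K_Fe_\beta\|\le M(1-b)^{-d}$. In particular, the class has finite diameter for $\dsum$. For $n\ge2$, the trace of $\K_F^n$ is the cyclic $n$-fold integral of the kernel $\varphi(y-F(x))-\varphi(y)$, which does not involve $b$. By Lidskii's theorem these traces are the power sums of the eigenvalues, and they determine the nonzero eigenvalues.

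If $a=0$, then $\K_F$ maps every $L^2(\gamma_b)$, $b\ge0$, into bounded functions, and it annihilates functions that vanish almost everywhere. The generalized eigenspaces of nonzero eigenvalues are therefore the same on all the spaces in question. Such an eigenfunction is not constant, and $\K_F$ does not increase $\sup_{x,y}|g(x)-g(y)|$. Hence $|\lambda|\le1$.
\end{proof}

\section{Spectral variation with the exact constant}
Put $\kappa=\zeta^{-d}/(d+1)!$.

\begin{lemma}\label{lem:var}
Let $0<b\le b_0<1$ and $\ell=\log(1/b)$. Let $A,\hat A$ be bounded operators with $\|Ae_\beta\|,\|\hat Ae_\beta\|\le Mb^{|\beta|}$ on an orthonormal basis $(e_\beta)_{\beta\in\N^d}$. There is $C=C(d,b_0)$ such that, for every real $k\ge1$,
\[
\|A-\hat A\|\le Me^{-\ell(\kappa k^{d+1}+Ck^d)}\quad\Longrightarrow\quad\dsum(A,\hat A)\le CMk^{2d}b^k.
\]
\end{lemma}
\begin{proof}
Scale so that $M=1$. Both operators then have trace norm at most $C$.

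\emph{Counting eigenvalues.} Apply Hadamard's determinant inequality to $I+b^{-n}|A|$, and use $\langle|A|e_\beta,e_\beta\rangle\le\|Ae_\beta\|$. For real $n\ge0$, this gives
\begin{equation}\label{eq:had}
\sum_j\log(1+b^{-n}s_j(A))\le\sum_\beta\Big(\ell(n-|\beta|)_++b^{|n-|\beta||}\Big)\le\ell\Big(\frac{n^{d+1}}{(d+1)!}+C(1+n)^d\Big).
\end{equation}
By Weyl's inequality, the same bound holds with $|\lambda_j(A)|$ in place of $s_j(A)$. Let $N(n)$ count the eigenvalues of modulus at least $b^n$. At the argument $n'=(1+1/d)n+1$, each of them contributes at least $\ell(1+n/d)$ to the sum. Hence, with $q=(1+1/d)^d$,
\begin{equation}\label{eq:count}
N(n)\le\frac{qn^d}{d!}+C(1+n)^{d-1},\qquad
\sum_{|\lambda_j|<b^n}|\lambda_j|\le\sum_{i\ge0}b^{n+i}N(n+i+1)\le C(1+n)^db^n.
\end{equation}
These estimates also hold for $\hat A$.

\emph{The resolvent.} Every trace class operator satisfies \citep[Theorem V.5.1]{gk}
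\begin{equation}\label{eq:gk}
\|(\lambda-A)^{-1}\|\le\frac1{|\lambda|}\prod_j\Big(1+\frac{s_j(A)}{|\lambda|}\Big)\prod_j\frac{|\lambda|}{|\lambda-\lambda_j(A)|}.
\end{equation}
Let $\lambda$ have distance at least $b^k$ from $\sigma(A)$, a set that contains $0$. If $|\lambda|\ge\|A\|+1$, the resolvent has norm at most $1$. Otherwise define $n\in[0,k]$ by $b^n=\min\{1,|\lambda|\}$, so that $b^n\le|\lambda|\le Cb^n$. In the last product of \eqref{eq:gk}, the $N(n+1)$ largest eigenvalues contribute at most $Cb^{n-k}$ each. The others satisfy $|\lambda_j/\lambda|\le b_0$, so by \eqref{eq:count} they contribute at most $\exp(C(1+n)^d)$ in total. Together with \eqref{eq:had}, this yields
\[
\log\|(\lambda-A)^{-1}\|\le\ell\Big[\frac{n^{d+1}}{(d+1)!}+\frac{qn^d(k-n)}{d!}\Big]+C\ell k^d.
\]
Since $\zeta=1-1/(q(d+1))$, the bracket equals $qn^d(k-\zeta n)/d!$. Its maximum is $\kappa k^{d+1}$, attained at $n=dk/((d+1)\zeta)$.

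\emph{Pairing.} Let $\Omega$ be the open $b^k$-neighborhood of $\sigma(A)$. If the constant in the hypothesis is large enough, a Neumann series shows that $A+\theta(\hat A-A)$ has spectrum in $\Omega$ for all $\theta\in[0,1]$. The set $\Omega$ is covered by $N(k)+1$ discs of radius $2b^k$, so its components have diameter at most $Ck^db^k$. By continuity of Riesz projections, each component not containing $0$ holds equally many eigenvalues of $A$ and $\hat A$. Pair these within their components, and pair all remaining eigenvalues with zeros. Only $O(k^d)$ eigenvalues have modulus at least $b^k$, and each costs at most $Ck^db^k$. The others cost at most $Ck^db^k$ in total, by \eqref{eq:count}.
\end{proof}

\section{Regret analysis}
The next lemma adapts the analysis of \citet{kakade}. Put $\bar R=(R+a\sqrt d)/(1-a)$ and $\mathcal I_T=C_0p^2\log^2(3THB(1+\bar R))$, where $C_0$ is a large absolute constant.

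\begin{lemma}\label{lem:red}
Suppose that, for all $F,\hat F\in\Dr(a,R)$, the difference $|\Lambda[\K_F]-\Lambda[\K_{\hat F}]|$ is at most $D$. Suppose also that it is at most $r$ whenever $\err_v(F,\hat F)\le\varepsilon$ for some $|v|\le2R$. Then Algorithm~\ref{alg} satisfies
\[
\E[\textsc{Regret}_T]\le rT+D\mathcal I_T\varepsilon^{-2}+3\sqrt{V_{\max}T\mathcal I_T}+D+\sqrt{V_{\max}}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal E^t$ be the event $w^\star\in\textsc{Ball}^t$. Treat each coordinate of each transition as one linear observation with standard Gaussian noise. The confidence bound for ridge regression \citep[Theorem 2]{abbasi} then states that all $\mathcal E^t$ hold with probability at least $1-1/T$. Define
\[
\Delta_t=F_{w^\star,\Theta^t}-F_{\hat w^t,\Theta^t},\qquad S_t=\sum_{h<H}|\Delta_t(x_h^t)|^2,\qquad\varepsilon_t^2=\E_t\min\{1,S_t\},
\]
where $\E_t$ conditions on everything before the noise of episode $t$.

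On $\mathcal E^t$ we have $S_t\le4\beta_t^2\tr((\Sigma^t)^{-1}(\Sigma^{t+1}-\Sigma^t))$. Use $\min\{1,y\}\le2\log(1+y)$, and $1+\tr X\le\det(I+X)$ for $X\succeq0$. Telescoping gives
\[
\E\sum_t\varepsilon_t^2\le1+8\,\E[\beta_T^2\log\det\Sigma^T]\le\mathcal I_T.
\]
For the last step, note that $\log\det\Sigma^T\le p\log(1+B^2\sum_{t,h}(R+a|x^t_h|)^2)$. Induction on $h$ gives $\E(R+a|x^t_h|)^2\le\bar R^2$, and $y\mapsto\log^2(e+y)$ is concave on $[0,\infty)$.

Next we compare cumulative costs. Let $f$ and $\hat f$ be the densities of the trajectory of episode $t$ under $w^\star$ and $\hat w^t$. Let $g$ be the density of the process that uses $\hat w^t$ at step $h$ if $\sum_{h'\le h}|\Delta_t(x_{h'})|^2\le1$, and uses $w^\star$ otherwise. Then $g=\hat f$ on $\{S_t\le1\}$, and
\[
\int(\sqrt f-\sqrt g)^2\le{\rm KL}(f\|g)\le\varepsilon_t^2/2.
\]
Let $Z\ge0$ be the cumulative cost. Since $f-g\le2\sqrt f(\sqrt f-\sqrt g)$, the Cauchy--Schwarz inequality gives
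\[
J^t(w^\star,\Theta^t)-J^t(\hat w^t,\Theta^t)\le\int_{S_t>1}Zf+\int_{S_t\le1}Z(f-g)\le3\sqrt{V_{\max}}\,\varepsilon_t.
\]

Finally, $x_1^t=v+\xi$ with $|v|\le2R$, and $H\ge2$. The two drifts therefore satisfy $\err_v\le\varepsilon_t$, so their spectrum costs differ by at most $r+D\varepsilon_t^2/\varepsilon^2$. On $\mathcal E^t$, optimism bounds the regret of the episode by $\mathcal L^t(w^\star,\Theta^t)-\mathcal L^t(\hat w^t,\Theta^t)$. Off $\mathcal E^t$, that regret is at most $D+\sqrt{V_{\max}}$. Sum over $t$ and apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:rate}]
The constant $D$ is finite by the proof of Proposition~\ref{prop:def}. Suppose that $\err_v(F,\hat F)\le\varepsilon=e^{-L}$, with $|v|\le2R$ and $L$ large.

Let $a=0$. Fix $0<\nu<1$, and choose $\nu_0$ and $\eta>0$ with $\nu<\nu_0<1-\eta$. Apply Lemma~\ref{lem:herm} with $b=L^{-1/(2(d+1))}$ and $Q=R^2/b^2$. Then
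\[
\ell=\frac{\log L}{2(d+1)},\qquad\log M=O(L^{1/(d+1)}),\qquad\|\K_F-\K_{\hat F}\|\le CMe^{-\nu L}.
\]
Lemma~\ref{lem:var} applies with $k=(\nu^2L/(\kappa\ell))^{1/(d+1)}$, because $\ell k^d=o(L)$. As $\log M=o(k\ell)$,
\[
\dsum(\K_F,\K_{\hat F})\le\exp\Big(-(1-o(1))(\nu^2L/\kappa)^{\frac1{d+1}}\ell^{\frac d{d+1}}\Big).
\]
For $\varepsilon=T^{-\nu/2}$, the right side is $\exp(-(\nu^{3/(d+1)}c_d-o(1))\Psi_d(T))$. Use it as $r$ in Lemma~\ref{lem:red}. The other terms there are $O(T^{1-c})$ for some $c>0$. The algorithm does not depend on $\nu$, so letting $\nu\uparrow1$ proves the upper bound in (i).

Let $a>0$. Fix $b,\eta,Q$ as in the proof of Proposition~\ref{prop:def}, and fix admissible $\nu,\nu_0$. Lemma~\ref{lem:var} applies with $k=cL^{1/(d+1)}$ for a small $c$. Taking $\varepsilon=T^{-1/4}$ proves the upper bound in (iii).
\end{proof}

\section{Lower bounds in Theorem \ref{thm:rate}}
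\subsection{Reduction to two drifts}
\begin{lemma}\label{lem:two}
Let $F_0,F_1\in\Dr(0,R)$ and $\Lambda[\K_{F_1}]-\Lambda[\K_{F_0}]\ge g>0$. Suppose that $\Delta=F_1-F_0$ satisfies $|\Delta(0)|\le\delta$, and $\E|\Delta(v+\xi)|^2\le\delta^2$ for every value $v$ of $F_0$ or $F_1$. Then there is a problem with $|\Pi|=|\mathcal W|=2$, whose only closed loops are $F_0$ and $F_1$, on which every algorithm has worst-case expected regret at least $gT/4$ whenever $TH\delta^2\le1$.
\end{lemma}
\begin{proof}
This is Le Cam's two-point method. Take $\Pi=\mathcal W=\{\pm1\}$, with $\mathcal W$ on a coordinate axis of $\R^p$. Let $x_0^t=0$, $c^t=0$, and
\[
F_{w,\Theta}=\tfrac12(F_0+F_1)+\tfrac12w\Theta(F_0-F_1).
\]
The drift is $F_0$ if $\Theta=w$ and $F_1$ otherwise. By the chain rule, the laws of the whole interaction under $w=1$ and $w=-1$ have KL divergence at most $TH\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\Pr_1(\Theta^t\ne1)+\Pr_{-1}(\Theta^t\ne-1)\ge1/2$ for each $t$. Sum over $t$ and take the worse model.
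\end{proof}

\subsection{Realizing a matrix by an analytic drift}
Let $k\ge1$ be an integer, and let $0<b\le1/2$ satisfy $2b\sqrt{dk}\le R$. Put $\mathcal A=\{\alpha\in\N^d:1\le|\alpha|\le k\}$. For a real matrix $A$ indexed by $\mathcal A$, define
\[
\|A\|_*=2^{d+1}e^{3k}\sum_{\alpha,\beta\in\mathcal A}b^{-|\alpha|}|A_{\alpha\beta}|.
\]

\begin{prop}[Realization]\label{prop:real}
For each $\omega\ge1$, one can assign to every $A$ with $\|A\|_*\le1$ a real-analytic drift $F_A\in\Dr(0,R)$ such that:
\begin{enumerate}
\item[(a)] $\sup_x|F_A(x)-F_{\hat A}(x)|\le Ck^d\|A-\hat A\|_*$;
\item[(b)] all partial derivatives of $F_A$ of order at most $s$ are bounded by $b(2k\omega)^{C_s}$;
\item[(c)] $\dsum(\K_{F_A},A)\le C\exp(-c\,\omega^{1/(d+1)})$.
\end{enumerate}
Here $c,C$ depend only on $d,R$, and $C_s$ depends only on $d,s$.
\end{prop}
\begin{proof}
\emph{Step 1: a biorthogonal system.} Let $N_i=(2k+1)^{i-1}$ for $1\le i\le d$, and let $\mathsf T_n$ be the Chebyshev polynomials. Define a closed curve $\Gamma$ and functions $g_\alpha$ by
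\[
\Gamma_i(\tau)=\sqrt k\arcsin\big(b\cos(2\pi N_i\tau)\big),\qquad
g_\alpha(v)=\prod_i\mathsf T_{\alpha_i}\big(b^{-1}\sin(v_i/\sqrt k)\big).
\]
Then $|\Gamma|\le2b\sqrt{dk}\le R$, and
\[
\mathsf c_\alpha(\tau):=g_\alpha(\Gamma(\tau))=\prod_i\cos(2\pi\alpha_iN_i\tau).
\]
Expansions in base $2k+1$ with digits in $[-k,k]$ are unique. Therefore the $\mathsf c_\alpha$, $\alpha\in\mathcal A$, have mean zero and are orthogonal on $[0,1]$, with $\int_0^1\mathsf c_\alpha^2\ge2^{-d}$.

The coefficients of $\mathsf T_n$ have absolute sum at most $3^n$. So $g_\alpha$ is a combination of the functions $e^{\mathrm in\cdot v/\sqrt k}$ with $|n_i|\le\alpha_i$, and its coefficients have absolute sum at most $(3/b)^{|\alpha|}$. The operator $\G$ multiplies each such function by $e^{-|n|^2/(2k)}\ge e^{-k/2}$. Hence there is a real trigonometric polynomial $\psi_\alpha$ with $\G\psi_\alpha=g_\alpha$. On the strip where $|\operatorname{Im}x_1|\le1$ and the other coordinates are real,
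\[
|\psi_\alpha(x)|\le(3/b)^{|\alpha|}e^{k/2+\sqrt k}\le e^{3k}b^{-|\alpha|}.
\]

\emph{Step 2: a randomized drift.} Set
\[
u_A(x,\tau)=1+\sum_{\alpha,\beta}A_{\alpha\beta}\,\psi_\alpha(x)\frac{\mathsf c_\beta(\tau)}{\int_0^1\mathsf c_\beta^2}.
\]
On the strip, $|u_A-1|\le\|A\|_*/2\le1/2$. For real $x$, the function $u_A(x,\cdot)$ is thus a probability density on $[0,1]$. Define
\[
\bar\K g(x)=\int_0^1\G g(\Gamma(\tau))\,u_A(x,\tau)\,d\tau-\G g(0).
\]
The range of $\bar\K$ lies in the span of $1$ and the $\psi_\alpha$, which are linearly independent by Step 1. Moreover, $\bar\K1=0$ and $\bar\K\psi_\beta=\sum_\alpha A_{\alpha\beta}\psi_\alpha-g_\beta(0)$. So $\bar\K$ and $A$ have the same nonzero eigenvalues.

\emph{Step 3: a deterministic drift.} Let $U_A(x,\tau)=\int_0^\tau u_A(x,\tau')d\tau'$. For real $x$, we have $\partial_\tau U_A\ge1/2$ and $U_A(x,\tau+1)=U_A(x,\tau)+1$. Define $\tau_A$ and $F_A$ by
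\begin{equation}\label{eq:phase}
U_A(x,\tau_A(x))=\omega x_1,\qquad F_A(x)=\Gamma(\tau_A(x)).
\end{equation}
Both are real-analytic by the implicit function theorem. Since $|U_A-U_{\hat A}|\le\|A-\hat A\|_*/2$, we have $|\tau_A-\tau_{\hat A}|\le\|A-\hat A\|_*$. With $|\Gamma'|\le Ck^d$, this proves (a).

The trigonometric polynomial $u_A$ has frequencies $O(k^d)$ and coefficients of absolute sum at most $3/2$. Differentiating \eqref{eq:phase} expresses each derivative of $\tau_A$ as a fixed polynomial in $\omega$, in $1/u_A\le2$, and in derivatives of $U_A$. Also, $|\Gamma^{(j)}|\le C_jb\,k^{1/2+(d-1)j}$. This proves (b).

\emph{Step 4: averaging.} Let $f$ be smooth and $1$-periodic. Expand the periodic function $f\circ U_A(x,\cdot)^{-1}$ in a Fourier series and evaluate it at $\omega x_1$:
\[
f(\tau_A(x))=\sum_{n\in\Z}f_n(x)e^{2\pi\mathrm in\omega x_1},\qquad
f_n(x)=\int_0^1f(\tau)e^{-2\pi\mathrm inU_A(x,\tau)}u_A(x,\tau)\,d\tau.
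\]
The series converges uniformly for real $x$, because the expanded function has a uniformly bounded second derivative. Each $f_n$ is entire in $x_1$, and $|f_n|\le\frac32\|f\|_\infty e^{\pi|n|}$ on the strip. The Hermite addition formula gives
\[
\|h_\alpha(\cdot\pm\mathrm i\mathbf e_1)\|^2_{L^2(\gamma_0)}=\sum_{j=0}^{\alpha_1}\binom{\alpha_1}j\frac1{j!}\le2^{|\alpha|},
\]
and $|\varphi(x\pm\mathrm i\mathbf e_1)|=e^{1/2}\varphi(x)$. Integrate the series against $h_\alpha\varphi$. In the term $n\ne0$, shift the contour to $\operatorname{Im}x_1=\operatorname{sign}n$. That term is then at most $C\|f\|_\infty2^{|\alpha|/2}e^{-\pi|n|(2\omega-1)}$ in modulus. Hence, for every $\alpha\in\N^d$,
\begin{equation}\label{eq:avg}
\big|\langle f\circ\tau_A-f_0,h_\alpha\rangle_{L^2(\gamma_0)}\big|\le C\|f\|_\infty2^{|\alpha|/2}e^{-\omega}.
\end{equation}

\emph{Step 5: comparing spectra.} Work on $L^2(\gamma_0)$. Both $\K_{F_A}$ and $\bar\K$ annihilate $h_0$. For $\beta\ne0$, take $f=\Gamma^\beta/\sqrt{\beta!}$. Then $\K_{F_A}h_\beta=f\circ\tau_A$, $\bar\K h_\beta=f_0$, and $\|f\|_\infty\le R^{|\beta|}/\sqrt{\beta!}$.

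Let $\mathscr Dh_\beta=2^{-|\beta|}h_\beta$. The operators $Y=\K_{F_A}\mathscr D^{-1}$ and $\bar Y=\bar\K\mathscr D^{-1}$ send $h_\beta$ to vectors of norm at most $(2R)^{|\beta|}/\sqrt{\beta!}\le C2^{-|\beta|}$, so they extend boundedly. Exchanging factors preserves nonzero eigenvalues and their multiplicities. Thus $\mathscr DY$ and $\mathscr D\bar Y$ have the nonzero eigenvalues of $\K_{F_A}$ and $A$, respectively. By \eqref{eq:avg}, the $(\alpha,\beta)$ entry of their difference is at most
\[
Ce^{-\omega}\,2^{-|\alpha|/2}\,(2R)^{|\beta|}/\sqrt{\beta!}
\]
in modulus. Summing squares gives $\|\mathscr DY-\mathscr D\bar Y\|\le Ce^{-\omega}$. Lemma~\ref{lem:var}, with decay ratio $1/2$, proves (c) for large $\omega$. For bounded $\omega$, (c) follows from the uniform trace norm bound.
\end{proof}

\subsection{The extremal pair}
\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:rate}]
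Put $\delta=(4TH)^{-1/2}$ and $L=\log(1/\delta)\sim\frac12\log T$. Choose
\[
\ell_0=\frac{\log L}{2(d+1)},\qquad k=\Big\lceil\Big(\frac{(d+1)!\,L}{\zeta\ell_0}\Big)^{\frac1{d+1}}\Big\rceil,\qquad\omega=L^2.
\]
For now, let $b\le R/(2\sqrt{dk})$ be arbitrary, so that $\ell=\log(1/b)\to\infty$. List $\mathcal A$ as $\alpha^1,\dots,\alpha^m$ by increasing degree; here $m\sim k^d/d!$. Define
\[
\mu_j=e^{-4k}b^{|\alpha^j|},\qquad\pi_j=\mu_1\cdots\mu_j,\qquad\lambda_*=\frac{\pi_m^{1/m}}{2m}.
\]
For $z\in[-1,1]^m$, let $A(z)$ have entries $A_{j+1,j}=\mu_{j+1}$ and $A_{1j}=\mu_1z_j$, and zeros elsewhere. For large $T$, we have $\|A(z)\|_*\le2^{d+2}me^{-k}\le1$. This weighted companion matrix satisfies
\[
\det(\lambda-A(z))=\lambda^m-\sum_{j=1}^mz_j\pi_j\lambda^{m-j}.
\]
The sequence $\pi_j^{1/j}$ is nonincreasing, so $\binom mj\lambda_*^j\le\pi_j/2$. Hence some $z\in[-\frac12,\frac12]^m$ gives the characteristic polynomial $(\lambda-\lambda_*)^m$. Call this matrix $A_0$.

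Let $y=d/(d+1)$, and let $n$ be the number of $\alpha\in\mathcal A$ with $|\alpha|\le yk$. Obtain $A_1$ by adding $\delta$ to $z_n$. Its characteristic polynomial is $(\lambda-\lambda_*)^m-\delta\pi_n\lambda^{m-n}$. This is negative at $\lambda_*$, so it has a real root $\lambda>\lambda_*$. That root satisfies $(\lambda-\lambda_*)^m\ge\delta\pi_n\lambda_*^{m-n}$. Thus
\[
\rho(A_1)-\rho(A_0)\ge g:=\lambda_*\big(\delta\pi_n\lambda_*^{-n}\big)^{1/m}.
\]
The average degree in $\mathcal A$ is $(y+o(1))k$, so $\log(1/\lambda_*)=(y+o(1))\ell k$. It follows that
\[
\log(\pi_n\lambda_*^{-n})=\ell\sum_{j\le n}\big(yk-|\alpha^j|+o(k)\big)=\Big(\frac{y^{d+1}}{(d+1)!}+o(1)\Big)\ell k^{d+1}.
\]
Since $y-y^{d+1}/(d+1)=y\zeta$, we obtain
\begin{equation}\label{eq:gap}
\log\frac1g=(1+o(1))\Big(y\zeta\ell k+\frac{d!\,L}{k^d}\Big).
\end{equation}

Let $F_0=F_{A_0}$ and $F_1=F_{A_1}$. By Proposition~\ref{prop:real}(a), $\sup|F_0-F_1|\le Ck^de^{-k}\delta\le\delta$ for large $T$. By (c), the spectral radius of $\K_{F_i}$ differs from $\rho(A_i)$ by at most $C\exp(-cL^{2/(d+1)})$. This is $o(g)$ whenever $\log(1/g)=O(\Psi_d(T))$. In that case, Lemma~\ref{lem:two} gives regret at least $gT/8$.

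For (i), take $b=R/(2\sqrt{dk})$. Then $\ell\sim\ell_0$, and \eqref{eq:gap} is asymptotic to $\zeta\ell_0k\sim c_d\Psi_d(T)$. For (ii), take $b=L^{-C'}$ with $C'$ large. Proposition~\ref{prop:real}(b) gives the derivative bounds, and \eqref{eq:gap} is $O(\Psi_d(T))$. The lower bound in (iii) follows from (i), since a problem with $a=0$ is also admissible for $a>0$.
\end{proof}

\section{Proofs of Theorem \ref{thm:cap} and Proposition \ref{prop:rho}}
Let $q$ denote the law $\mathcal N(0,(1+P)I_d)$ and also its density. Put
\[
\imath(v,y)=\log\frac{\varphi(y-v)}{q(y)},\qquad\mathsf V=\frac{dP}{1+P}\le\min\{d,2\capa\}.
\]
If $d\ge2$ and $\capa\ge1$, then $\mathsf V=d(1-e^{-2\capa/d})\ge1$. For $d\ge2$, Bernoulli's inequality also gives $R^2\le2e^{\capa}$. Direct calculation shows that
\begin{equation}\label{eq:info}
\imath(v,v+\xi)=\capa+\frac{|v|^2+2v\cdot\xi-P|\xi|^2}{2(1+P)}.
\end{equation}
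For fixed $|v|\le R$, this has mean at most $\capa$ and variance at most $\mathsf V$. For $v\sim\mathcal N(0,PI_d)$ independent of $\xi$, it has mean $\capa$ and variance $\mathsf V$. In this appendix, $\|\cdot\|_\infty$ is the supremum norm or the operator norm it induces.

\subsection{Upper bound}
\begin{lemma}\label{lem:res}
Let $0<r<1$, $N=\exp(\capa+\sqrt{8\mathsf V/r})$ and $F\in\Dr(0,R)$. If $|\lambda_0|\le1$ and $\lambda_0$ has distance at least $r$ from $\sigma(\K_F)$, then $\|(\lambda_0-\K_F)^{-1}\|_\infty\le e^{C_rN}$. The constant $C_r$ depends only on $r$.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, $\Pr(\imath(v,v+\xi)>\log N)\le r/8$ for $|v|\le R$. Split $\varphi(y-v)$ according to whether $\imath(v,y)\le\log N$, for both $v=F(x)$ and $v=0$. This gives $\K_F=S+E$ with $\|E\|_\infty\le r/4$. The operator $S$ has a kernel $s$ with respect to $q$ that satisfies $|s|\le N$ and $\int|s(x,\cdot)|dq\le2$.

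For $|\lambda|>r/2$, let $S_\lambda=(\lambda-E)^{-1}S=\sum_{j\ge0}\lambda^{-j-1}E^jS$. Then
\begin{equation}\label{eq:factor}
\lambda-\K_F=(\lambda-E)(I-S_\lambda).
\end{equation}
The kernel $s_\lambda$ of $S_\lambda$ satisfies $|s_\lambda|\le4N/r$ and $\int|s_\lambda(x,\cdot)|dq\le8/r$. Multiplying the two bounds gives
\[
\sup_x\int|s_\lambda(x,\cdot)|^2dq\le Z:=32N/r^2.
\]
So $S_\lambda$ has Hilbert--Schmidt norm at most $\sqrt Z$ on $L^2(q)$. It also maps $L^2(q)$ to bounded functions with norm at most $\sqrt Z$. The same estimates show that its series converges in Hilbert--Schmidt norm.

Put $z=r/(2\lambda)$. The regularized determinant $f(z)=\det_2(I-S_\lambda)$ is holomorphic for $|z|<1$, with $f(0)=1$. Carleman's inequalities \citep[Section XI.6]{ds} give
\begin{equation}\label{eq:carl}
|f(z)|\le e^{Z/2},\qquad|f(z)|\,\|(I-S_\lambda)^{-1}\|_{L^2(q)}\le e^{(Z+1)/2}.
\end{equation}
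At a zero of $f$, the operator $S_\lambda$ has a nonzero fixed vector, which is bounded. By \eqref{eq:factor}, $\lambda$ is then an eigenvalue of $\K_F$, and so $|\lambda|\le1$. Hence $z_0=r/(2\lambda_0)$ has distance at least $r^2/2$ from every zero. Also $|z_0|\le1/2$, because $0\in\sigma(\K_F)$.

By Jensen's formula, $f$ has at most $2Z$ zeros in $|z|<3/4$. Divide $f$ by their Blaschke factors for that disc. Each factor has modulus at least $r^2/3$ at $z_0$. The quotient has no zeros in the disc, is bounded by $e^{Z/2}$, and has modulus at least $1$ at the origin. By Harnack's inequality, its modulus at $z_0$ is at least $e^{-2Z}$. Therefore $|f(z_0)|\ge e^{-C_rN}$, and \eqref{eq:carl} bounds $(I-S_{\lambda_0})^{-1}$ on $L^2(q)$. The identity $(I-S_\lambda)^{-1}=I+S_\lambda(I-S_\lambda)^{-1}$ transfers this bound to the supremum norm. Finally, use \eqref{eq:factor}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:cap}]
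Let $F,\hat F\in\Dr(0,R)$ satisfy $\err_v(F,\hat F)\le\varepsilon$, with $|v|\le2R$. Write $\K=\K_F$, $\hat\K=\K_{\hat F}$ and $\Delta=F-\hat F$. Pointwise, $|(\K-\hat\K)g|\le2\min\{1,|\Delta|\}\|g\|_\infty$. For $|u|\le R$, the Cauchy--Schwarz inequality gives $\E\min\{1,|\Delta(u+\xi)|\}\le e^{|u-v|^2/2}\varepsilon$. Hence
\[
\|\K(\K-\hat\K)\|_\infty,\ \|\hat\K(\K-\hat\K)\|_\infty\le\delta:=4e^{5R^2}\varepsilon.
\]
Suppose that $\hat\K g=\lambda_0g$ with $\|g\|_\infty=1$, and that $\lambda_0$ has distance at least $r$ from $\sigma(\K)$. We have
\[
(\lambda_0-\K)\K g=\K(\hat\K-\K)g,\qquad\hat\K\K g=\lambda_0^2g+\hat\K(\K-\hat\K)g.
\]
The first identity and Lemma~\ref{lem:res} give $\|\K g\|_\infty\le\delta e^{C_rN}$. The second gives $2\|\K g\|_\infty\ge r^2-\delta$. Since $R^2\le2N$, these bounds are incompatible for $\varepsilon=e^{-C'_rN}$ with $C_r'$ large. By symmetry, $\dhaus(\K,\hat\K)\le r$ for this $\varepsilon$.

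Use this with $r/2$ in place of $r$, and apply Lemma~\ref{lem:red} with $D=1$ and $\bar R=R$. The expected regret is at most $rT$ whenever $\log T\ge C\exp(\capa+4\sqrt{\mathsf V/r})$. Since $\mathsf V\ge1$, the factor $C$ can be absorbed into the exponent.
\end{proof}

\subsection{Lower bounds}
A \emph{code with error $\eta$} consists of distinct points $v_1,\dots,v_N$ with $|v_i|\le R$, and a Borel partition $D_1,\dots,D_N$ of $\R^d$, such that the stochastic matrix $W_{ij}=\Pr(v_i+\xi\in D_j)$ has $W_{ii}\ge1-\eta$. If $\eta\le1/6$, then $\|W-I\|_\infty\le2\eta$, and so $\|W^{-1}-I\|_\infty\le3\eta$.

\begin{lemma}\label{lem:pur}
Given a code and stochastic matrices $S_0,S_1$ with $\|S_0-S_1\|_\infty\le\theta$, there are drifts $F_0,F_1$ with values in the code that satisfy the closeness conditions of Lemma~\ref{lem:two} with $\delta^2=4R^2\theta$. For $\iota=0,1$, the nonzero eigenvalues of $\K_{F_\iota}$ are those of $WS_\iota$, with one copy of $1$ removed.
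\end{lemma}
\begin{proof}
Let $\pi_j$ be a maximal coupling of the $j$th rows of $S_0$ and $S_1$. A Borel set can be split in prescribed proportions simultaneously for finitely many atomless finite measures \citep{dww}. Split $D_j$ into sets $D_{jll'}$ with $\Pr(v_i+\xi\in D_{jll'})=W_{ij}\pi_j(l,l')$ for all $i$. On $D_{jll'}$, set $F_0=v_l$ and $F_1=v_{l'}$. At the origin, redefine both to be $v_1$. The two drifts then differ at $v_i+\xi$ with probability at most $\theta$.

The Koopman operator of $F_\iota$ is the composition of $g\mapsto(\G g(v_i))_i$ and $z\mapsto\sum_lz_l\mathbf 1\{F_\iota=v_l\}$. Composing these maps in the other order gives $WS_\iota$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:cap}]
\emph{The code.} We recall the argument of \citet{feinstein}. Let $\eta=1/32$, $\log\gamma=\capa-\sqrt{4\mathsf V/\eta}$, and $A_v=\{y:\imath(v,y)\ge\log\gamma\}$. Then $q(A_v)\le1/\gamma$. As long as possible, choose $|v_j|\le R$ such that $D_j=A_{v_j}\setminus\bigcup_{i<j}D_i$ contains $v_j+\xi$ with probability at least $1-\eta$. If this stops after $N$ steps, then every $|v|\le R$ satisfies
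\[
\eta\le\Pr(v+\xi\notin A_v)+\Pr\Big(v+\xi\in\bigcup_jD_j\Big).
\]
Average over $v\sim\mathcal N(0,PI_d)$, which lies in the ball with probability at least $1/2$. By \eqref{eq:info} and Chebyshev's inequality, $\eta/2\le\eta/4+N/\gamma$. Keep an even number of codewords and enlarge their sets to a partition. For large $\capa$, we obtain a code with error $\eta$ and size $2n$, where $n\ge c\exp(\capa-12\sqrt{\mathsf V})$.

\emph{The chain.} Decoding errors could destroy a long Jordan chain. We cancel them exactly on the differences of paired codewords. Label the codewords by $(j,\pm)$, $j\in\Z/n\Z$. With absolute values, quotients and inequalities taken entrywise, define
\[
o_j=\mathbf e_{j,+}-\mathbf e_{j,-},\qquad z_j=W^{-1}o_j,\qquad\chi_j=\frac{|o_j|+|z_j-o_j|}{1+\sum_i|z_i-o_i|}.
\]
The $o_j$ have disjoint supports, so $\sum_i|z_i-o_i|\le3\eta$. It follows that $\sum_j\chi_j=1$, $\chi_j\ge|z_j|/2$, and $\chi_j\ge|o_j|/(1+3\eta)$. Given weights $t_j\in[0,1/2]$, let $S$ be the matrix whose column $(j+1,\pm)$ is $\frac12(\chi_j\pm t_jz_j)$. Then $S$ is stochastic, and
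\[
WS\,o_{j+1}=t_jo_j,\qquad WS\,|o_{j+1}|=W\chi_j.
\]
So the span of the $o_j$ is invariant, and the eigenvalues on it are the roots of $\lambda^n=\prod_jt_j$. On the quotient by this span, $WS$ acts by the stochastic matrix
\[
\bar S_{i,j+1}=\tfrac12\big((W\chi_j)_{i,+}+(W\chi_j)_{i,-}\big).
\]
This matrix does not depend on the weights, and $\bar S_{j,j+1}\ge(1-\eta)/(1+3\eta)\ge1-4\eta$. It is therefore within $8\eta=1/4$ of a permutation matrix in $\|\cdot\|_\infty$. All its eigenvalues thus have modulus at least $3/4$.

\emph{The pair.} Let $t_j=1/2$ for $j\ne0$. Define $S_0$ by $t_0=0$, and $S_1$ by $t_0=2^{-n-1}$. Then $\|S_0-S_1\|_\infty\le2^{-n}$. Let $F_0,F_1$ be the drifts of Lemma~\ref{lem:pur}. The spectrum of $\K_{F_0}$ lies in $\{0\}\cup\{|\lambda|\ge3/4\}$, while $\K_{F_1}$ has the eigenvalue $1/4$. Apply Lemma~\ref{lem:two} with $\Lambda=\dhaus(\cdot,\K_{F_0})$ and $g=1/4$. It gives $\MM_T^{\rm Haus}\ge T/16$ for all $T\le2^n/(4HR^2)$. Since $R^2\le2e^{\capa}$ and $\mathsf V\le2\capa$, this range includes all $T\le e^{n/2}$ once $\capa$ is large. The bound on $n$ completes the proof.
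\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rho}]
Let $\Delta^2=8\log(60N^2)$. The hypothesis gives $\Delta^2\le d(8\log(1+P)+33)$, and hence $(R/\Delta)^d\ge N$. By a volume comparison, the ball of radius $R$ contains $N$ points at mutual distance at least $\Delta$. Nearest-point decoding gives a code with error at most $Ne^{-\Delta^2/8}=1/(60N)$. Thus $\|W^{-1}-I\|_\infty\le1/(20N)$.

Let $J_\theta$ be the chain that moves from $i$ to $i+1$ for $i<N$. From $N$ it moves to $1$ with probability $\theta$, and otherwise stays at $N$. Its characteristic polynomial is $\lambda^N-(1-\theta)\lambda^{N-1}-\theta$. After the root $1$ is removed, the remaining roots all vanish if $\theta=0$. In general, their product has modulus $\theta$. Put
\[
S(\theta)=W^{-1}\Big(0.95\,J_\theta+\frac{0.05}{N}\mathbf 1\mathbf 1^\top\Big).
\]
The entries of the matrix in parentheses lie in $[1/(20N),1]$, so $S(\theta)$ is stochastic. Modulo constants, $WS(\theta)$ acts as $0.95J_\theta$.

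Take $\theta=0.95^{N-1}\le e^{-(N-1)/20}$. Since $\|S(0)-S(\theta)\|_\infty\le2\theta$, Lemma~\ref{lem:pur} yields drifts with $\delta^2=8R^2\theta$, $\rho(\K_{F_0})=0$, and $\rho(\K_{F_1})\ge0.95^2>0.9$. Lemma~\ref{lem:two} now proves the claim.
\end{proof}

\end{document}
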